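# A Short Complexity Proof for a Subsampling Line-Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergou, Diouane, Kunc, Kungurtsev and Royer proposed a second-order line-search method for finite sums in which function values and derivatives are all subsampled. Their main theorem is an explicit $\mathcal O(\epsilon^{-3/2})$ bound on the expected number of iterations needed to reach approximate second-order stationarity. We give an elementary analysis of the same algorithm under the same assumptions. It telescopes a single potential function and uses no martingale theorem.

The original inequality cannot be proved without qualification, because it fails on a convex quadratic. We establish it, with its original constant, for all sufficiently small tolerances. For arbitrary tolerances, we establish it up to an additive term that is doubly logarithmic in the initial gradient norm, and we show that this growth is unavoidable.

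## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),$$
with smooth and possibly nonconvex components. The algorithm ALAS of Bergou et al. [1] adapts the line-search method of Royer and Wright [9] to large $N$: each iteration works with the average of a random subset of the components. Suppose that this average is accurate with probability at least $p$, and that the subset is large enough. The main result of [1] (Theorem 4.3, in the arXiv numbering) then asserts that the index $T_\epsilon$ of the first approximately second-order stationary iterate satisfies
$$\mathbb E[T_\epsilon]\le\frac{f(x_0)-f_{\rm low}}{c_\epsilon}+1,\qquad c_\epsilon:=p\,\hat c\,\epsilon^{3/2},\tag{1}$$
where $\hat c$ is an explicit constant recalled in Section 3.

The argument in [1] imports three step-length estimates from [9] and derives a conditional decrease formula. It then applies the Robbins–Siegmund theorem and the optional stopping theorem. Li and Wright [5] use a related supermartingale technique for a different algorithm. We are not aware of another proof of (1).

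A difficulty is that ALAS, unlike the method of [9], regularizes the Hessian with the square root of the gradient norm. Its steps can therefore be much shorter than $\epsilon^{1/2}$. Deterministic analyses of this regularization use the fact that an iteration either lowers the objective or shrinks the gradient [3, 4, 6, 10]. On nonconvex problems, counting the two kinds of iterations separately costs a factor $\log(1/\epsilon)$ in Gratton, Jerad and Toint [3]. Zhou et al. [10] obtain a factor $\log\log(1/\epsilon)$, and remove it by changing the regularizer.

In this paper, we handle both kinds of iterations at once by adding to $f$ a small multiple of a truncated gradient norm. Potentials involving the gradient norm appear in the first-order analysis of Paquette and Scheinberg [8]. We bound the change in our potential along every realization, and conclude with a Wald-type summation, as in Cartis and Scheinberg [2, Lemma 2.1]. The only outside estimates we use are Taylor's inequalities.

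We stress that **(1) is false as stated in [1]** (Proposition 4.1). Theorem 4.1 gives a bound that is valid for every $\epsilon$ under the original hypotheses. It implies (1) itself as soon as $\epsilon$ is below an explicit threshold.

Section 2 recalls the algorithm, and Section 3 establishes the decrease of the potential. Section 4 contains the complexity bound, the counterexample and a comparison with the original analysis. We conclude in Section 5. Norms are Euclidean for vectors and spectral for matrices, and $[z]_+:=\max\{z,0\}$.

## 2 The subsampling line-search method

**Algorithm 1 (ALAS [1]).** Choose $x_0\in\mathbb R^n$, $\theta\in(0,1)$, $\eta>0$ and $\epsilon>0$. For $k=0,1,\dots$:

1. Draw a nonempty set $\mathcal S_k\subset\{1,\dots,N\}$ and let $\hat f_k:=|\mathcal S_k|^{-1}\sum_{i\in\mathcal S_k}f_i$. Set $g_k:=\nabla\hat f_k(x_k)$, $H_k:=\nabla^2\hat f_k(x_k)$ and $\lambda_k:=\lambda_{\min}(H_k)$.
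2. Select $d_k$ by the first rule that applies.
   - *Negative curvature step.* If $\lambda_k<-\epsilon^{1/2}$, take $H_kd_k=\lambda_kd_k$ with $\|d_k\|=|\lambda_k|$ and $g_k^\top d_k\le0$.
   - *Null step.* If $g_k=0$, take $d_k=0$.
   - *Newton-type step.* Solve $(H_k+\mu_kI)d_k=-g_k$, where $\mu_k=0$ if $\lambda_k>\|g_k\|^{1/2}$, and $\mu_k=\|g_k\|^{1/2}+\epsilon^{1/2}$ otherwise.
3. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\hat f_k(x_k)-\hat f_k(x_k+\alpha d_k)\ge\frac\eta6\alpha^3\|d_k\|^3.\tag{2}$$

As in [1], the samples are the only source of randomness. We write $\pi_k:=|\mathcal S_k|/N$ for the sample fraction and $\mathcal F_{k-1}$ for the $\sigma$-algebra generated by $\mathcal S_0,\dots,\mathcal S_{k-1}$.

## 3 Decrease guarantees with subsampling

### 3.1 Assumptions and definitions

The following assumptions are those of [1], and they remain in force throughout.

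**Assumption 3.1.** We have $f\ge f_{\rm low}$ on $\mathbb R^n$. Each $f_i$ is $C^2$, with $L$-Lipschitz gradient and $L_H$-Lipschitz Hessian.

**Assumption 3.2.** There are constants $U_g,U_H>0$ such that $\|\nabla f_i(x_k)\|\le U_g$ and $\|\nabla^2f_i(x_k)\|\le U_H$ for all $i$, all $k$ and all realizations.

With $D:=\max\{U_H,U_g^{1/2}\}$, the constants of [1] are
$$c:=\min\left\{\frac{3\theta}{L_H+\eta},\ \frac1{1+\sqrt{1+L_H/2}}\right\},\qquad \hat c:=\frac{\eta c^3}{24},\qquad U_L:=U_gD+\frac L2D^2 .$$
(The minimum in [1] also contains $\sqrt{2/L_H}$ and $6\theta/(L_H+\eta)$, which are redundant.) These definitions give
$$(L_H+\eta)c\le3,\qquad 2c+\frac{L_H}2c^2\le1,\qquad c\le\frac12,\qquad \hat c\le\frac{c^2}8\le\frac1{32}.\tag{3}$$

**Definition 3.1.** Fix $\kappa_g,\kappa_H\in(0,1)$. The *accuracy event* $I_k$ occurs when $\|\nabla^2f(x_k)-H_k\|\le\kappa_H\epsilon^{1/2}$ and, for both $x=x_k$ and $x=x_{k+1}$,
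$$|f(x)-\hat f_k(x)|\le\hat c\,\epsilon^{3/2},\qquad\|\nabla f(x)-\nabla\hat f_k(x)\|\le\kappa_g\epsilon .$$

**Assumption 3.3.** There is $p\in(0,1]$ such that, for every $k$,
$$\mathbb P(I_k\mid\mathcal F_{k-1})\ge p\qquad\text{and}\qquad(1-p)(1-\pi_k)U_L\le p\,\hat c\,\epsilon^{3/2}.$$

The second inequality is the condition $\pi_k\ge\varrho(c\epsilon^{1/2},p)$ of [1], written out.

**Definition 3.2.** $T_\epsilon$ is the first index $k$ (or $\infty$ if there is none) such that
$$\min\{\|\nabla f(x_k)\|,\|\nabla f(x_{k+1})\|\}\le(1+\kappa_g)\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x_k))\ge-(1+\kappa_H)\epsilon^{1/2}.$$

### 3.2 A decrease result for a potential function

Replacing each $f_i$ by $y\mapsto\epsilon^{-3/2}f_i(\epsilon^{1/2}y)$ turns a run with tolerance $\epsilon$ into a run with tolerance $1$. Function values and $U_L$ are divided by $\epsilon^{3/2}$, gradients and $U_g$ by $\epsilon$, and $L,U_H,D$ by $\epsilon^{1/2}$. The assumptions are preserved, as are $L_H$, $c$, $\hat c$, $I_k$ and $T_\epsilon$. **We therefore take $\epsilon=1$ in this subsection and in the appendix**, and write $T$ for $T_1$. We set
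$$\beta:=\frac{\hat c}{40},\qquad K:=\frac{D^2}{20},\qquad\sigma:=\min\left\{\frac1{50},\frac{LD^2}{4U_L}\right\},$$
and note that $\sigma$ is also invariant under the rescaling.

For a given iteration $k$, we drop the index and write
$$t:=\|x_{k+1}-x_k\|,\qquad m:=\hat f_k(x_k)-\hat f_k(x_{k+1})\ge0,\qquad\rho:=1-\pi .$$
We denote by $u,u^+$ the norms of $\nabla\hat f_k$ at $x_k,x_{k+1}$, and by $G,G^+$ the norms of $\nabla f$ at these points.

The next two lemmas hold for every realization and are proved in the appendix. The first says that growth of the gradient is paid for by model decrease, and that a shortfall in model decrease is paid for by a drop in the gradient.

**Lemma 3.1.** *The line search terminates, and the following properties hold.*

*(i) Negative curvature steps satisfy $t\le\min\{L,U_H\}$, and all other steps satisfy $t^2\le u$. In particular, $t\le D$.*

*(ii) We have $u^+\le\max\{u,2\}+m/(4\hat c)$.*

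*(iii) Suppose that $\lambda<-1$ or $\min\{u,u^+\}>1$. If $m<4\hat c$, then*
$$25<u\le D+\tfrac12,\qquad u^+\le\sqrt u,\qquad m+\beta(u-\sqrt u)\ge4\hat c .$$

The second lemma limits the damage done by an arbitrary sample.

**Lemma 3.2.** *We have*
$$f(x_{k+1})-f(x_k)\le(1-\sigma)\rho U_L.\tag{4}$$
*If $G<K$, we also have*
$$f(x_{k+1})-f(x_k)+\tfrac45\pi m\le\tfrac9{10}\rho U_L.\tag{5}$$

Our potential function is
$$\Phi_k:=f(x_k)+\beta\,\psi(\|\nabla f(x_k)\|),\qquad\psi(z):=[\min\{z,K\}-2]_+ .$$
The function $\psi$ is nondecreasing and $1$-Lipschitz, and it is constant on $[0,2]$ and on $[K,\infty)$. Hence $\psi(G^+)\le\psi(G)$ whenever $G\ge K$. Moreover, for every $y\ge0$,
$$G^+\le\max\{G,2\}+y\quad\Longrightarrow\quad\psi(G^+)\le\psi(G)+y.\tag{6}$$

**Theorem 3.1.** *There are bounded random variables $Z_k\le2\hat c$ such that $\mathbb E[Z_k\mid\mathcal F_{k-1}]\ge(1+\sigma)p\hat c$ and, almost surely,*
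$$\Phi_k-\Phi_{k+1}\ge Z_k\qquad\text{whenever }k<T.$$

**Proof.** Let $\gamma:=2$ if $G\ge K$, and $\gamma:=2-\frac3{40}$ otherwise. This quantity is $\mathcal F_{k-1}$-measurable. If $p<1$, let $b:=p\hat c/(1-p)$, so that $\rho U_L\le b$. If $p=1$, then $I_k$ holds almost surely and we let $b:=0$. Define
$$Z_k:=\begin{cases}\gamma\hat c&\text{if $I_k$ occurs},\\-(\gamma-1-\sigma)\,b&\text{otherwise.}\end{cases}$$
Then $\mathbb E[Z_k\mid\mathcal F_{k-1}]\ge p\gamma\hat c-(\gamma-1-\sigma)p\hat c=(1+\sigma)p\hat c$. Now fix a realization with $k<T$.

**Case 1: $I_k$ occurs and $m\ge4\hat c$.** Accuracy gives $f(x_k)-f(x_{k+1})\ge m-2\hat c\ge 2\hat c$, which suffices if $G\ge K$. It also gives $|G-u|\le1$ and $|G^+-u^+|\le1$. By Lemma 3.1(ii), we may apply (6) with $y=2+m/(4\hat c)$. For $G<K$, this yields
$$\Phi_k-\Phi_{k+1}\ge m-2\hat c-2\beta-\frac m{160}\ge2\hat c-3\beta=Z_k .$$

**Case 2: $I_k$ occurs and $m<4\hat c$.** If we had $\lambda\ge-1$ and $\min\{u,u^+\}\le1$, accuracy would imply both conditions of Definition 3.2, contradicting $k<T$. So Lemma 3.1(iii) applies. It gives $D>24$, and hence $u-1\le G\le D+\frac32<K$. It also gives $G^+\le\sqrt u+1$. Therefore $\psi(G)\ge u-3$ and $\psi(G^+)\le\sqrt u-1$, so that
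$$\Phi_k-\Phi_{k+1}\ge m-2\hat c+\beta(u-\sqrt u-2)\ge2\hat c-2\beta\ge Z_k .$$

**Case 3: $I_k$ does not occur.** If $G\ge K$, the claim follows from (4). Suppose that $G<K$. The unsampled components contribute a vector of norm at most $\rho U_g$ to $\nabla f$, so $\pi u\le G+\rho U_g$ and $G^+\le\pi u^++\rho U_g$. By Lemma 3.1(ii), we may apply (6) with $y=\pi m/(4\hat c)+2\rho U_g$. Since $k<T$, we have $U_g>1$ or $U_H>1$. Thus $D>1$ and $U_g\le U_L$. Using (5) and $2\beta\le\frac1{640}$, we obtain
$$\Phi_{k+1}-\Phi_k\le f(x_{k+1})-f(x_k)+\frac{\pi m}{160}+2\beta\rho U_g\le\Big(\frac9{10}+\frac1{640}\Big)b\le-Z_k,$$
because $\gamma-1-\sigma\ge0.905$. ∎

## 4 Complexity analysis

### 4.1 Expected number of iterations

We return to an arbitrary tolerance $\epsilon>0$, and set
$$\Delta:=f(x_0)-f_{\rm low},\qquad r_\epsilon:=\hat c\left(2\epsilon^{3/2}+\tfrac1{40}\epsilon^{1/2}\|\nabla f(x_0)\|\right).$$

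**Theorem 4.1.** *Under Assumptions 3.1–3.3, $T_\epsilon$ is finite almost surely and*
$$\mathbb E[T_\epsilon]+1\le\frac{\Delta+r_\epsilon}{(1+\sigma)\,c_\epsilon}.\tag{7}$$
*In particular, (1) holds whenever $r_\epsilon\le\sigma\Delta$.*

**Proof.** Inequality (7) is invariant under rescaling, so let $\epsilon=1$. Fix $\ell\in\mathbb N$ and put $\tau:=\min\{T,\ell\}$. By Theorem 3.1,
$$\sum_{k=0}^{\ell}Z_k\mathbf 1_{\{T\ge k\}}=\sum_{k<\tau}Z_k+Z_\tau\le\Phi_0-\Phi_\tau+2\hat c\le\Delta+r_1 .$$
The event $\{T\ge k\}$ depends only on $x_0,\dots,x_k$, so it belongs to $\mathcal F_{k-1}$. Taking expectations gives
$$(1+\sigma)p\hat c\sum_{k=0}^{\ell}\mathbb P(T\ge k)\le\Delta+r_1 .$$
As $\ell\to\infty$, the sum tends to $\mathbb E[T]+1$. ∎

For fixed problem constants, the condition $r_\epsilon\le\sigma\Delta$ holds for all sufficiently small $\epsilon$, with a threshold that depends on neither $p$ nor $N$. The only exceptions are $\Delta=0$ and $L=0$. In those cases $x_0$ is a global minimizer, $T_\epsilon=0$, and (1) is trivial.

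For arbitrary $\epsilon$, flattening $\psi$ improves the dependence on the initial gradient. The short verification is in the appendix.

**Corollary 4.1.** *Under Assumptions 3.1–3.3, for every $\epsilon>0$,*
$$\mathbb E[T_\epsilon]\le\frac{\Delta}{c_\epsilon}+\frac{12+10\ln\ln\big(e+\|\nabla f(x_0)\|/\epsilon\big)}{p}.$$

### 4.2 Necessity of the correction

With $J=2$, the next result contradicts (1). Letting $J$ grow shows that the double logarithm in Corollary 4.1 cannot be replaced by a more slowly growing function.

**Proposition 4.1.** *Fix $\theta,\eta,L_H,\kappa_g,\kappa_H$, and let $N=p=\epsilon=1$. For every $J\ge2$, there are a convex quadratic $f$ and a point $x_0$ satisfying Assumptions 3.1–3.3 such that*
$$\Delta/c_\epsilon\le\tfrac12,\qquad T_\epsilon\ge J,\qquad\ln\ln\|\nabla f(x_0)\|=\mathcal O(J).$$

**Proof.** Let $q:=\max\{2^{J+2},2/\hat c\}$ and $a_j:=q^{7^j}$. On $\mathbb R^{J+2}$, take
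$$f(\xi_0,\dots,\xi_{J+1}):=\frac12\sum_{j=0}^Ja_j^3\xi_j^2,\qquad x_0:=(a_0^{-2},\dots,a_J^{-2},0),\qquad f_{\rm low}:=0 .$$
Then $\Delta=\sum_j1/(2a_j)\le1/q$ and $\partial_jf(x_0)=a_j$ for $j\le J$. This gives the first and third claims.

Since $f$ does not depend on $\xi_{J+1}$, we always have $\lambda_k=0$ and $\mu_k=\|g_k\|^{1/2}+1$. Iteration $k$ multiplies $\partial_jf$ by $1-\alpha_ka_j^3/(a_j^3+\mu_k)$. This factor lies in $(0,1)$, so Assumption 3.2 holds, and the other assumptions are immediate. The factor is at least $\frac12$ when $\mu_k\ge a_j^3$.

We claim that $\partial_jf(x_k)\ge2^{-k}a_j$ whenever $j+k\le J$. This is true for $k=0$. If it holds for some $k<J$, then
$$\mu_k^2\ge\|g_k\|\ge2^{-k}a_{J-k}=2^{-k}a_{J-k-1}^7\ge a_{J-k-1}^6 .$$
Thus $\mu_k\ge a_j^3$ for all $j\le J-k-1$, and the claim holds for $k+1$. Consequently $\|\nabla f(x_k)\|\ge2^{-J}q\ge4$ for all $k\le J$, and $T_\epsilon\ge J$. ∎

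### 4.3 Comparison with the original analysis

The failure of (1) originates in [1, Lemma 3.3]. That lemma asserts that the step has length at least $c\epsilon^{1/2}$ unless the iterate is approximately stationary for the model. Its proof quotes an estimate from [9] that concerns the shift $2\epsilon^{1/2}$, rather than $\|g_k\|^{1/2}+\epsilon^{1/2}$.

Restricting to small $\epsilon$ does not repair the lemma. For $f(\xi_1,\xi_2)=\xi_1^2/2$ and $\xi_1=2\epsilon^{2/3}$ with $\epsilon$ small, the step has length at most $2\epsilon^{2/3}$, yet the next gradient has norm at least $\sqrt2\,\epsilon$. The gradient term in $\Phi_k$ accounts for such steps, and (5) ensures that this costs nothing in the leading constant.

The rest of the argument is lighter than that of [1] in three respects. First, a single inequality, (8) below, replaces the three imported line-search analyses. Second, the event $\{k<T_\epsilon\}$ depends on the current sample through $x_{k+1}$, and we use it only along individual realizations. We thus need neither an auxiliary filtration nor any conditioning on the next gradient. Third, finiteness and the expectation bound follow from the same finite sum, which replaces both martingale theorems.

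## 5 Conclusion

The $\mathcal O(\epsilon^{-3/2})$ expected complexity of ALAS follows from two deterministic lemmas and one telescoping sum, without any change to the algorithm or its assumptions. The explicit bound announced in [1] is correct for small tolerances. In general it requires an additive term, whose growth in the initial gradient norm is doubly logarithmic.

## Appendix A. Remaining proofs

### A.1 Proof of Lemma 3.1

Part (i) follows [1], and the backtracking argument follows [9]. We use Taylor's inequalities [7, Lemma 1]:
$$\hat f_k(x_k+s)-\hat f_k(x_k)\le g^\top s+\tfrac12s^\top Hs+\tfrac{L_H}6\|s\|^3,\qquad\|\nabla\hat f_k(x_k+s)\|\le\|g+Hs\|+\tfrac{L_H}2\|s\|^2 .$$
The lemma is trivial for a null step. Otherwise, put $w:=\sqrt u$. A Newton-type step has $w>0$ and $H+\mu I\succeq wI$, so $\|d\|\le w$. A negative curvature step has $\|d\|=|\lambda|\le\min\{L,U_H\}$. Since step sizes are at most $1$, this gives (i).

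Let $\nu:=w+\mu$ for a Newton-type step and $\nu:=|\lambda|$ for a negative curvature step. For $s=\alpha d$ with $\alpha\in(0,1]$, we have $g^\top s+\frac12s^\top Hs\le-\frac\nu2\|s\|^2$. This is immediate for negative curvature. For a Newton-type step, $\alpha\ge\alpha^2$ bounds the left side by $-\frac12s^\top(H+2\mu I)s$. Hence
$$\hat f_k(x_k)-\hat f_k(x_k+s)\ge\tfrac\nu2\|s\|^2-\tfrac{L_H}6\|s\|^3.\tag{8}$$
So (2) holds once $\|s\|\le3\nu/(L_H+\eta)$, and the line search ends with $\alpha=1$ or $t>c\nu$. From now on, $s$ is the accepted step.

A negative curvature step has $t>c|\lambda|>c$ in both cases, and so $\|g+Hs\|\le u+|\lambda|t\le u+t^2/c$. A Newton-type step has $g+Hs=(1-\alpha)g-\mu s$ and $wt\le\alpha u$, and so $\|g+Hs\|\le u+t$.

**Case 1: $t\ge c$.** By (2), $m\ge4\hat c\,(t/c)^3\ge4\hat c$, so (iii) is vacuous. Part (ii) follows from (3):
$$u^+\le u+\frac{t^2}c+\frac{L_H}2t^2\le u+\Big(\frac tc\Big)^2\le u+\frac m{4\hat c}.$$

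**Case 2: $t<c$.** The step is of Newton type, so $\lambda\ge-1$. If $u\le1$, then $u^+\le1+c+L_Hc^2/2\le2$ and (iii) is vacuous. If $u>1$, then $\nu>1$, which forces $\alpha=1$. By (3),
$$u^+\le\mu t+\frac{L_H}2t^2\le\frac{w+1}2\Big(2+\frac{L_Hc}2\Big)t\le\frac{w+1}2\cdot\frac tc\le w.\tag{9}$$
This completes the proof of (ii).

For (iii), we have in addition $u^+>1$. Since $L_Ht^2/2<1$, (9) implies $\mu=w+1$ and $t>2c/(w+1)$. Thus $u\le(U_H+w+1)t\le D+\frac12$. Applying (8) with $\nu=2w+1$ and $L_Ht\le3$, we get
$$m\ge wt^2\ge\frac{4c^2w}{(w+1)^2}\ge\frac{32\hat c}{w+3}.$$
As $m<4\hat c$, it follows that $w>5$. The AM–GM inequality for $w-5,\frac52,\frac52$ gives $160(w-5)\le w^3\le(w+3)(w^2-w)$. Therefore
$$4\hat c-m\le4\hat c\,\frac{w-5}{w+3}\le\beta(w^2-w).\qquad∎$$

### A.2 Proof of Lemma 3.2

Assumption 3.2 applies at both ends of the step. At a fraction $z\in[0,1]$ of the way along it, we thus have $\|\nabla f_i\|\le U_g+Lt\min\{z,1-z\}$. As in [1], we separate the sampled components from the others. Integrating the bound for each unsampled component gives
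$$f(x_{k+1})-f(x_k)+\pi m\le\rho\big(U_gt+\tfrac14Lt^2\big)\le\rho\big(U_gD+\tfrac14LD^2\big),\tag{10}$$
which implies (4). When $G<K$, we claim that
$$f(x_{k+1})-f(x_k)\le\rho\big(\tfrac12U_gD+\tfrac54LD^2\big).\tag{11}$$
For a negative curvature step, $t\le L$ gives $U_gt\le LD^2$, so (11) follows from (10). Any other step satisfies $t^2\le u=\pi u+\rho u\le G+2\rho U_g$, and there are two possibilities.

- If $\rho U_g\le2G$, then $t^2\le5G<D^2/4$, and (11) again follows from (10).
- If $\rho U_g>2G$, then $t^2\le\frac52\rho D^2$, and (11) follows from $f(x_{k+1})-f(x_k)\le Gt+\frac L2t^2$.

Adding $\frac45$ of (10) to $\frac15$ of (11) yields (5). ∎

### A.3 Proof of Corollary 4.1

Let $h(z):=z$ on $[0,400]$, and $h(z):=400\,(1+\ln\ln z-\ln\ln400)$ for $z>400$. Replace $\psi$ by $h\circ\psi$ in the definition of $\Phi_k$. Since $h$ is nondecreasing and $1$-Lipschitz, Cases 1 and 3 in the proof of Theorem 3.1 are unchanged. Because $160\beta=4\hat c$, Case 2 only requires
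$$h(w^2-3)-h(w-1)\ge\min\{w^2-w-2,\ 160\}\qquad\text{for }w>5 .$$
If $w^2-3\le400$, the left side equals $w^2-w-2$. If $w^2-3>400$ and $w-1\le200$, it is at least $200$. If $w-1>200$, it is at least $400\ln2$, because $w^2-3\ge(w-1)^2$ and $h'(z)\ge400/(z\ln z)$ for almost every $z\ge200$.

Finally, $0\le h(z)\le400\,(1+\ln\ln(e+z))$. The proof of Theorem 4.1 therefore applies with $r_1$ replaced by $\hat c\,\big(12+10\ln\ln(e+\|\nabla f(x_0)\|)\big)$. Undoing the rescaling gives the result. ∎
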